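# Inference on Dynamic Spillover Effects along Unrestricted Evolving Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing inference on spillover effects in short panels requires sparse networks, or sample moments that converge to limits unaffected by idiosyncratic shocks. We show that neither is needed. In the dynamic panel model of Possnig, Rotărescu and Song (2022), let each link be an arbitrary measurable function of the past outcomes of its two endpoints. If the errors have smooth densities and moments of all orders, the studentized GMM estimator is asymptotically standard normal, even when the networks are dense or have hubs and the information matrix stays random. The information need only grow like $n^{1/2+\epsilon}$ instead of $n$. The exponent $1/2$ is sharp, and the smoothness condition cannot be dropped. The proof simulates the joint evolution of outcomes and networks by a Boolean circuit of bounded depth.

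**Key words.** Spillover Effects; Endogenous Networks; Dynamic Linear Panel Models; Dominant Units; Random Information; Bounded-Depth Circuits

**JEL Classification:** C12, C23, C31

## 1. Introduction

Economic networks often respond to the outcomes that they transmit. Firms leave banks that report losses, and many of them may move to the same few lenders. A shock to one unit can then change the regressors of a large part of the sample. The precision of a spillover estimate becomes random, and it depends on the same shocks that produce the estimation error.

Possnig, Rotărescu and Song (2022), henceforth PRS, study spillover along multiple networks in a panel with $n$ units and a fixed number $T$ of periods. Their main result, Theorem 3.1, is the asymptotic normality of a studentized GMM estimator. They assume that in-degrees are at most polylogarithmic and that errors are homoskedastic within groups. They also assume that the Jacobian and the score variance, divided by the sample size, converge to full-rank limits determined before the first period. They suggest that such convergence seems necessary.

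Our Theorem 3.1 gives the same conclusion for the same estimator, with no degree condition, no homoskedasticity and no convergence assumption. It holds for every dyadic link rule, however discontinuous and however it varies with $n$. With groups of comparable size, the information need only be of order $n^{1/2+\epsilon}$, so standard errors may be almost as large as $n^{-1/4}$. Theorem 3.2 shows that normality fails at information $n^{1/2}$. It also fails at information $n$ if the errors are uniformly distributed.

The threshold has a simple origin. If the information is $r$, each shock has weight about $r^{-1/2}$ at most in the standardized score. We show that the influences of all shocks on the standardized information matrix sum to about $(n/r)^{1/2}$ at most. The dependence between the two is controlled by the product, $\sqrt n/r$.

The main difficulty is the bound on influences. A link rule can test whether some unit has crossed a threshold, and such tests can be composed over time, so perturbations cannot be followed by differentiation. We show instead that the system is close in total variation to one computed by a circuit of bounded depth. Such circuits have low sensitivity to their inputs.

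Theorem 3.1 asks more of the errors than PRS do. We derive it from a general result, Theorem 3.3, which uses only four moments and contains the setting of PRS as the case of zero influence. All our results are asymptotic, with $T$ fixed.

**Literature Review**

Besides PRS, the closest work is Kuersteiner and Prucha (2020). They allow endogenous networks, contemporaneous interactions and interactive effects, and we do not consider the last two. They assume that sample moments converge to limits measurable with respect to common shocks, and they note that this implicitly restricts the networks. Bai and Chen (2026) study a fixed-$T$ model with bounded row and column sums and a convergent score variance. Pesaran and Yang (2021) and Lee, Yang and Yu (2023) allow dominant units in nonrandom networks. Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that dense networks slow down estimation in a cross-section. The latter assume nearly regular degrees and raise the possibility of nonstandard limits under dominant units. We know of no earlier normality result that covers all dyadic link rules, or of the threshold in Theorem 3.2.

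Adaptively chosen information is known to destroy normality in general (Proschan and Hunsberger, 1995; Zhang, Janson and Murphy, 2020), and our counterexamples build this mechanism into a network. Obtaining mixed normality from asymptotic orthogonality of martingales is an idea of Jacod (1997). Related uses of single-coordinate influences appear in Benjamini, Kalai and Schramm (1999) and Chatterjee (2008). The circuit bound is due to Linial, Mansour and Nisan (1993) and rests on Håstad (1986). Our simulation is an approximate Bernoulli factory (Nacu and Peres, 2005). It uses the generalized jackknife (Schucany, Gray and Owen, 1971) and sampling by random orderings (Broder, 1997).

Section 2 describes the model, Section 3 gives the estimators and the results, and Section 4 concludes. All proofs are in the Supplemental Note.

## 2. Spillover along Multiple Evolving Networks

### 2.1. A Linear Panel Model with Two Groups

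The set $N$ of $n$ units consists of banks $N_B$ and firms $N_F$, with $n_K=|N_K|$. Each group is divided into nonrandom clusters. For any array $a_{i,t}$, let $a^C_{i,t}$ be its mean over the cluster of $i$, and let $\dot a_{i,t}=a_{i,t}-a^C_{i,t}$. For $i\in N_K$ and $t=1,\dots,T$,

$$
y_{i,t}=\alpha_Ky_{i,t-1}+\sum_{\ell=1}^L\beta_{K,\ell}\,\bar y_{i,t-1,\ell}+X_{i,t}^\top\gamma_K+v_i+f_{i,t}+\varepsilon_{i,t}. \tag{2.1}
$$

Here $\bar y_{i,t-1,\ell}$ is the mean of $\dot y_{j,t-1}$ over the in-neighborhood $N_{t-1,\ell}(i)$, and it is zero if that set is empty. The time effect $f_{i,t}$ is constant within clusters. Counting bank neighbors and firm neighbors as separate networks gives the two-group specification of PRS.

Let $W_{i,t}$ be the vector of regressors, $\delta_K$ their coefficients, and $z_{i,t}$ a vector of instruments. The numbers $T\ge2$ and $L$ and all dimensions are fixed. Everything else may vary with $n$, with $\delta_K$ bounded.

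The filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$ describes what is determined before $\varepsilon_t=(\varepsilon_{i,t})_{i\in N}$ is drawn. Thus $y_{i,0}$ and $v_i$ are $\mathcal F_0$-measurable, and $W_{i,t}$, $z_{i,t}$, $f_{i,t}$ and $\varepsilon_{t-1}$ are $\mathcal F_t$-measurable.

### 2.2. Network Formation

Write $y_i^t=(y_{i,1},\dots,y_{i,t})$.

**Assumption 2.1.** The $f_{i,t}$ are $\mathcal F_0$-measurable, and $\mathcal F_t=\mathcal F_0\vee\sigma(y_i^{t-1}:i\in N)$. Links satisfy

$$
1\{j\in N_{t-1,\ell}(i)\}=\varphi_{ij,t,\ell}(y_i^{t-1},y_j^{t-1}).
$$

The covariate $X_{i,t}$, and the conditional law of $\varepsilon_{i,t}$ given $\mathcal F_t$, are functions of $y_i^{t-1}$. All these functions are measurable and may be random through $\mathcal F_0$. Conditions on the error laws are understood to hold at every history.

Fixed effects, common shocks, exogenous covariates and link shocks may be placed in $\mathcal F_0$, with any joint distribution. The formation rule of PRS is then a special case. The researcher need not know the rule.

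## 3. Estimation and Inference

### 3.1. Estimators and Instrumental Variables

Put $\delta=(\delta_B^\top,\delta_F^\top)^\top$, and pad $W_{i,t}$ and $z_{i,t}$ with zeros so that each lies in the block of its own group. For $t<T$, the Helmert transform (Arellano and Bover, 1995) is $a^H_{i,t}=\sum_{s\ge t}h_{s,t}\dot a_{i,s}$, where

$$
h_{t,t}=\sqrt{\frac{T-t}{T-t+1}},\qquad h_{s,t}=-\frac1{\sqrt{(T-t)(T-t+1)}}\quad(s>t).
$$

With sums over $i\in N$ and $t<T$, define

$$
J=\sum\dot z_{i,t}W_{i,t}^{H\top},\qquad Y=\sum\dot z_{i,t}y^H_{i,t},\qquad Q=\sum W^H_{i,t}W^{H\top}_{i,t}.
$$

Let $G(J,\Sigma)=\Sigma^{-1}J(J^\top\Sigma^{-1}J)^{-1}$. Given a preliminary estimator $\tilde\delta$ and a weight $\hat\Sigma$, set

$$
\hat g_i=\sum_{t<T}\dot z_{i,t}(y^H_{i,t}-W^{H\top}_{i,t}\tilde\delta),\qquad \hat\Omega=\sum_i\hat g_i\hat g_i^\top,
$$

$$
\hat\delta=G(J,\hat\Sigma)^\top Y,\qquad \hat V=G(J,\hat\Sigma)^\top\hat\Omega\,G(J,\hat\Sigma).
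$$

We treat both versions proposed by PRS.

- The *two-step estimator* has $\tilde\delta=G(J,I)^\top Y$ and $\hat\Sigma=\hat\Omega$.
- The *projection estimator* has $\hat\Sigma=\sum z_{i,t}z_{i,t}^\top$ and $\tilde\delta=\hat\delta$. If $z_{i,t}$ holds the period-$t$ basis functions in its $t$-th slot, this is their estimator with instruments (A), (B) or (C), the projection being fitted within each group.

The conclusion we seek, for nonrandom matrices $R$ of full column rank, is

$$
(R^\top\hat VR)^{-1/2}R^\top(\hat\delta-\delta)\to_dN(0,I). \tag{3.1}
$$

The case $R=I$ is the conclusion of PRS. When $\hat V$ stays random, that case does not imply normality of individual $t$-ratios, so we allow general $R$.

### 3.2. Asymptotic Theory

Throughout, $\|\cdot\|$ is the Frobenius norm and $\preceq$ is the positive semidefinite order.

**Assumption 3.1.** (i) Given $\mathcal F_t$, the $\varepsilon_{i,t}$ are independent across $i$. They have mean zero, variances $\sigma_{i,t}^2\ge c>0$, and fourth moments at most $C$.

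(ii) The size of the smallest cluster tends to infinity.

PRS use a lower bound on the variances in their proof. They do not state (ii), but some such condition is needed for their result too. With homoskedastic errors and clusters of fixed size $m$, the matrix $\hat\Omega$ estimates $1-1/m$ times the score variance.

Define

$$
\tilde z_{i,s}=\sum_{t\le s\wedge(T-1)}h_{s,t}\dot z_{i,t},\qquad \xi_s=\sum_i\tilde z_{i,s}\varepsilon_{i,s},\qquad \Omega_s=\sum_i\sigma^2_{i,s}\tilde z_{i,s}\tilde z_{i,s}^\top,
$$

and let $S=\sum_s\xi_s$ and $\Omega=\sum_s\Omega_s$. The Helmert weight vectors are orthonormal and each sums to zero. Hence

$$
Y-J\delta=S,\qquad c\sum_{i,t}\dot z_{i,t}\dot z_{i,t}^\top\preceq\Omega\preceq C\sum_{i,t}\dot z_{i,t}\dot z_{i,t}^\top. \tag{3.2}
$$

Let $\Sigma=\Omega$ for the two-step estimator and $\Sigma=\hat\Sigma$ for the projection estimator, and write $\Gamma=(J,Q,\Sigma,\Omega)$. Given numbers $1\le r_K\le n_K$, let $D=\operatorname{diag}(r_BI,r_FI)$, of whichever dimension is required. Let $\kappa(\Gamma)\in[1,\infty]$ be the smallest $\kappa\ge1$ such that

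$$
D\preceq\kappa\Omega,\qquad D\preceq\kappa Q,\qquad \kappa^{-1}\Omega\preceq\Sigma\preceq\kappa\Omega,\qquad Q\preceq\kappa J^\top\Omega^{-1}J. \tag{3.3}
$$

**Assumption 3.2.** $\kappa(\Gamma)=O_P(1)$.

The first two inequalities say that instruments and regressors have variation of order at least $r_K$ in every direction. The third holds automatically for the two-step estimator. The last bounds the sample canonical correlations away from zero. By (3.2), the assumption can be stated in terms of observed matrices. Nothing is required to converge, and the eigenvalues may grow at different, random rates.

**Assumption 3.3.** (i) For every $\theta>0$, $\max_{i,t}(|y_{i,0}|+|v_i|+|f_{i,t}|+\|X_{i,t}\|)=O_P(n^\theta)$.

(ii) The conditional law of $\varepsilon_{i,t}$ has an infinitely differentiable density $p$. For each integer $h\ge1$, uniformly in $n$, $i$, $t$ and the history,

$$
\int|e|^hp(e)\,de+\int_{p>0}|p'/p|^hp+\int|p^{(h)}|\le C_h.
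$$

(iii) For each group and period, $z_{i,t}$ is a fixed continuously differentiable function of $(W_{i,q},W^C_{i,q})_{q\le t}$ whose gradient grows at most polynomially.

Part (i) holds if all moments are uniformly bounded. Part (ii) covers normal and logistic errors and finite normal mixtures. It also covers a bounded variable plus an independent normal one. Part (iii) covers $z=W$ and all the basis functions of PRS.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1–3.3 hold and that, for some $\epsilon>0$,*

$$
r_Kr_{K'}\ge n^\epsilon n_K\qquad\text{for all }K,K'\in\{B,F\}. \tag{3.4}
$$

*Then (3.1) holds for both estimators and every $R$.*

If $r_K=n_K$, as in PRS, then (3.4) says only that each group has at least $n^\epsilon$ members. If the groups are of comparable size, it holds whenever $r_B$ and $r_F$ exceed $n^{1/2+\epsilon}$. Since the link rule may vary with $n$, the result is uniform over any class of rules on which the assumptions hold uniformly.

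**Theorem 3.2.** *In each case below there is a sequence of models satisfying Assumptions 2.1, 3.1 and 3.2, with $z=W$ and i.i.d. errors, in which the $t$-ratio of a spillover coefficient has a limit law with second moment greater than one. In particular, the two-sided test over-rejects at some level.*

*(i) $T=3$, the networks are nonrandom, the errors are normal, Assumption 3.3 holds, and $r_B=r_F=\sqrt n$.*

*(ii) $T=5$, $r_K=n_K=n/2$, Assumption 3.3(i) and (iii) hold, and the errors are uniformly distributed.*

So $\epsilon$ cannot be zero in (3.4), and Assumption 3.3(ii) cannot be replaced by moment conditions. After the proof we give a model that satisfies Theorem 3.1 and whose information remains random although $\mathcal F_0$ is trivial.

### 3.3. Extension: General Feedback and Four Moments

We now drop Assumptions 2.1 and 3.3. With $G=G(J,\Sigma)$, define

$$
A=\mathcal A(\Gamma)=GR(R^\top G^\top\Omega GR)^{-1/2},
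$$

and set $A=0$ where this is undefined. Also let

$$
\tau=\max_{i,t}\|D^{-1/2}\dot z_{i,t}\|,\qquad \Lambda_s=D+\Omega_1+\dots+\Omega_s.
$$

Let $\varepsilon_s'$ be a copy of $\varepsilon_s$ drawn independently given $\mathcal F_s$. Let $\varepsilon_s^{(j)}$ be $\varepsilon_s$ with its $j$-th entry replaced by $\varepsilon'_{j,s}$.

**Assumption 3.4.** (i) $\tau\to_P0$. For an overidentified two-step estimator, also $\tau^2\operatorname{cond}(\Omega_K)\to_P0$, where $\operatorname{cond}(\Omega_K)$ is the condition number of the group-$K$ block of $\Omega$.

(ii) For each $s$, possibly on an enlarged probability space, there are an $\mathcal F_s$-measurable map $\Psi_s$ and a random element $U_s$, independent of $(\varepsilon_s,\varepsilon'_s)$ given $\mathcal F_s$, such that $\Lambda_s^{1/2}(A-\Psi_s(\varepsilon_s,U_s))\to_P0$ and $\tau I_s\to_P0$. Here

$$
I_s=\sum_j\mathbf E\Big[(1+|\varepsilon_{j,s}|)\,\big\|\Lambda_s^{1/2}\big(\Psi_s(\varepsilon_s,U_s)-\Psi_s(\varepsilon_s^{(j)},U_s)\big)\big\|\Bigm|\mathcal F_s\Big].
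$$

**Theorem 3.3.** *Under Assumptions 3.1, 3.2 and 3.4, (3.1) holds.*

To see how this contains the setting of PRS, take $r_K=n_K$. Suppose that the average fourth powers of $\dot z$ and $W$ in each group are $O_P(1)$. Suppose also that the blocks of $J$ and $\Omega$, divided by $n_K$, have $\mathcal F_0$-measurable limits of full rank. This is what PRS use their Assumptions 3.2–3.5 to obtain. Assumptions 3.2 and 3.4(i) then hold for the two-step estimator, using $J^\top\Omega^{-1}J\preceq CQ$. By Lemma A.1 below, we may compute $\Psi_s$ from the limits, which gives $I_s=0$.

For exogenous networks, four moments are enough to verify the influence condition.

**Corollary 3.1.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold, and that links, covariates and error laws do not depend on past outcomes. Suppose that Assumption 3.3(iii) holds with a bounded gradient, that $n_K^{-1}\sum_{i\in N_K,t}\|\dot z_{i,t}\|^2=O_P(1)$, and that $\tau^2\max_Kn_K/r_K\to_P0$. Then (3.1) holds.*

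### 3.4. Inference on the Direction of Spillover

Let $\beta_{FB}$ and $\beta_{BF}$ be the coefficients of spillover from firms to banks and from banks to firms. PRS test at level $a$ that each is zero, by a step-down procedure. The larger squared $t$-ratio is compared with the $\sqrt{1-a}$ quantile of $\chi^2_1$. If it exceeds this value, the smaller is compared with the $1-a$ quantile.

**Corollary 3.2.** *Whenever (3.1) holds for every $R$, and in particular under Theorem 3.1, the familywise error rate of this procedure has limit superior at most $a$.*

## 4. Conclusion

With smooth errors, the usual inference on dynamic spillover remains valid under arbitrary dyadic network evolution, provided that the information exceeds $\sqrt n$ by a power of $n$. The proof gives bounds that deteriorate quickly with $T$. We have not studied growing $T$, finite-sample accuracy, or other procedures that might work below the threshold.

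---

# Supplemental Note

## A. Mathematical Proofs

Lemmas A.1–A.3 give Theorem 3.3. Lemmas A.4–A.7 verify its influence condition. Constants $c$ and $C$ do not depend on $n$ and may change from line to line.

For positive definite $\bar\Omega$ and $\bar Q$, put

$$
\begin{aligned}
d_{\bar\Omega,\bar Q}(\Gamma,\Gamma')={}&\|\bar\Omega^{-1/2}(J'-J)\bar Q^{-1/2}\|+\|\bar Q^{-1/2}(Q'-Q)\bar Q^{-1/2}\|\\
&+\|\bar\Omega^{-1/2}(\Sigma'-\Sigma)\bar\Omega^{-1/2}\|+\|\bar\Omega^{-1/2}(\Omega'-\Omega)\bar\Omega^{-1/2}\|.
\end{aligned}
$$

**Lemma A.1.** *For each $\bar\kappa$ there are $c,C>0$, depending only on $\bar\kappa$ and the dimensions, such that if $\kappa(\Gamma)\le\bar\kappa$ and $\eta=d_{\Omega,Q}(\Gamma,\Gamma')\le c$, then*

$$
|\kappa(\Gamma')-\kappa(\Gamma)|+\|\Omega^{1/2}(\mathcal A(\Gamma')-\mathcal A(\Gamma))\|\le C\eta.
$$

**Proof:** For every vector $x$,

$$
\|\Omega^{-1/2}(J'-J)x\|\le\eta\|Q^{1/2}x\|\le\eta\sqrt{\bar\kappa}\,\|\Omega^{-1/2}Jx\|.
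$$

Hence every quadratic form in (3.3) changes by a factor $1+O(\eta)$. This gives the bound for $\kappa$.

Multiplying the instruments by $\Omega^{-1/2}$ multiplies $\mathcal A$ by $\Omega^{1/2}$, so we may assume $\Omega=I$. Let $H=(J^\top J)^{1/2}$. Then $JH^{-1}$ has orthonormal columns and $\|(J'-J)H^{-1}\|\le C\eta$. Put

$$
X_0=G(JH^{-1},\Sigma),\qquad X_1=\Omega'^{1/2}G(J'H^{-1},\Sigma').
$$

The arguments stay near a compact set on which $G$ is smooth, so $\|X_1-X_0\|\le C\eta$. Since $(JH^{-1})^\top X_0=I$, the singular values of $X_u=(1-u)X_0+uX_1$ are at least $1/2$ for $u\in[0,1]$.

Take the polar decomposition $X_uH^{-1}R=O_u\Pi_u$, with $O_u^\top O_u=I$ and $\Pi_u$ positive definite. Then $O_0=\mathcal A(\Gamma)$ and $O_1=\Omega'^{1/2}\mathcal A(\Gamma')$. It suffices to show $\|\partial_uO\|\le C\eta$. This is a relative perturbation bound of the kind in Li (1997), and we prove it directly.

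Differentiation gives

$$
(\partial O)\Pi+O\,\partial\Pi=FO\Pi,\qquad F=(X_1-X_0)(X_u^\top X_u)^{-1}X_u^\top,\qquad \|F\|\le C\eta.
$$

Thus $(I-OO^\top)\partial O=(I-OO^\top)FO$. The matrix $Z=O^\top\partial O$ is skew-symmetric, and with $\tilde F=O^\top FO$ it satisfies $Z\Pi+\Pi Z=\tilde F\Pi-\Pi\tilde F^\top$. In an eigenbasis of $\Pi$ this gives $|Z_{ab}|\le\max(|\tilde F_{ab}|,|\tilde F_{ba}|)$. Hence $\|\partial O\|\le C\eta$. ∎

Write $x_{i,s}=\Lambda_s^{-1/2}\tilde z_{i,s}$ and $\tau_s=\max_i\|x_{i,s}\|$. These are $\mathcal F_s$-measurable, and with $\kappa=\kappa(\Gamma)$,

$$
\sum_i\|x_{i,s}\|^2\le C,\qquad\tau_s\le C\tau,\qquad\Lambda_s\preceq(1+\kappa)\Omega. \tag{A.1}
$$

**Lemma A.2.** *Under Assumptions 3.1, 3.2 and 3.4(i), $\Omega^{-1/2}S=O_P(1)$ and $\Omega^{-1/2}(\hat\Omega-\Omega)\Omega^{-1/2}\to_P0$. The left side of (3.1) equals $A^\top S+o_P(1)$.*

**Proof:** We have $\mathbf E[\|\Lambda_s^{-1/2}\xi_s\|^2\mid\mathcal F_s]\le C$. With (A.1), this proves the first claim.

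Let $g_{i,s}=\sum_{q\le s}\tilde z_{i,q}\varepsilon_{i,q}$. Then $\sum_ig_{i,T}g_{i,T}^\top-\Omega$ is the sum over $s$ of

$$
\sum_i\Big[\tilde z_{i,s}\tilde z_{i,s}^\top(\varepsilon_{i,s}^2-\sigma_{i,s}^2)+(\tilde z_{i,s}g_{i,s-1}^\top+g_{i,s-1}\tilde z_{i,s}^\top)\varepsilon_{i,s}\Big].
$$

Given $\mathcal F_s$, the summands are independent and centered. After multiplication by $\Lambda_s^{-1/2}$ on both sides, the conditional second moment is at most

$$
C\tau_s^2\Big(1+\sum_{q<s}\sum_i\|x_{i,q}\|^2\varepsilon_{i,q}^2\Big)=o_P(1).
$$

By (A.1), $\Omega^{-1/2}\sum_ig_{i,T}g_{i,T}^\top\Omega^{-1/2}\to_PI$.

By Cauchy–Schwarz, the second claim follows if $\sum_i\|\Omega^{-1/2}(\hat g_i-g_{i,T})\|^2\to_P0$. Now

$$
g_{i,T}-\hat g_i=\sum_s\tilde z_{i,s}\varepsilon^C_{i,s}+\sum_t\dot z_{i,t}W^{H\top}_{i,t}(\tilde\delta-\delta).
$$

The first part is negligible, because $\mathbf E[\sum_i\|x_{i,s}\|^2(\varepsilon^C_{i,s})^2\mid\mathcal F_s]$ is at most $C$ divided by the smallest cluster size. The second part contributes at most

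$$
T\kappa\tau^2\|Q^{1/2}(\tilde\delta-\delta)\|^2\le T\kappa^2\tau^2\|\Omega^{-1/2}J(\tilde\delta-\delta)\|^2.
$$

If $\tilde\delta$ uses the weight $\Sigma_0$, then $\Sigma_0^{-1/2}J(\tilde\delta-\delta)$ is an orthogonal projection of $\Sigma_0^{-1/2}S$, block by block. The last squared norm is therefore $O_P(1)$ for the projection estimator and under exact identification. Otherwise it is $O_P(\max_K\operatorname{cond}(\Omega_K))$. Assumption 3.4(i) covers each case.

Finally, the left side of (3.1) is $\mathcal A(J,Q,\hat\Sigma,\hat\Omega)^\top S$. Lemma A.1 gives the last claim. ∎

**Lemma A.3.** *Under Assumptions 3.1, 3.2 and 3.4, $A^\top S\to_dN(0,I)$.*

**Proof:** Fix a vector $\lambda$, let $a=A\lambda$, and define

$$
\Phi_s=\exp\Big\{\mathrm i\,a^\top\sum_{q\le s}\xi_q+\tfrac12a^\top\sum_{q\le s}\Omega_q\,a\Big\}.
$$

Then $\Phi_0=1$ and $|\Phi_s|\le e^{\|\lambda\|^2/2}$. With probability tending to one, $\Phi_T=\exp(\mathrm i\lambda^\top A^\top S+\|\lambda\|^2/2)$. So it suffices to show that $\mathbf E(\Phi_s-\Phi_{s-1})\to0$ for each $s$.

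Put $b=\Lambda_s^{1/2}a$, $\zeta=\Lambda_s^{-1/2}\xi_s$ and $\Xi=\Lambda_s^{-1/2}\Omega_s\Lambda_s^{-1/2}$. Let $Z$ be the $\mathcal F_s$-measurable triple

$$
\Big(\Lambda_s^{-1/2}\sum_{q<s}\xi_q,\ \ \Lambda_s^{-1/2}\sum_{q<s}\Omega_q\Lambda_s^{-1/2},\ \ \Xi\Big).
$$

By (A.1), $(Z,b,\zeta)$ is tight. Also $b^*=\Lambda_s^{1/2}\Psi_s(\varepsilon_s,U_s)\lambda=b+o_P(1)$.

Fix vectors $u$ and $w$, and let $f=e^{\mathrm iu^\top\zeta}$ and $g=e^{\mathrm iw^\top b^*}$. Condition on $(\mathcal F_s,U_s)$ and reveal $\varepsilon_{1,s},\dots,\varepsilon_{n,s}$ in turn. The $j$-th martingale increment of $f$ has modulus at most $C\tau_s(1+|\varepsilon_{j,s}|)$. The $j$-th increment of $g$ is the conditional expectation of $g(\varepsilon_s)-g(\varepsilon_s^{(j)})$ given the first $j$ errors. Orthogonality of increments yields

$$
\big|\mathbf E[(f-\mathbf E[f\mid\mathcal F_s])\,g\mid\mathcal F_s]\big|\le C\tau_sI_s\to_P0.
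$$

Since $\sum_j\|x_{j,s}\|^3\le C\tau_s$, the usual Lyapunov expansion gives $\mathbf E[f\mid\mathcal F_s]=e^{-u^\top\Xi u/2}+o_P(1)$. By bounded convergence, for every bounded continuous $\psi$,

$$
\mathbf E\big[\psi(Z)e^{\mathrm iw^\top b}\big(e^{\mathrm iu^\top\zeta}-e^{-u^\top\Xi u/2}\big)\big]\to0.
$$

Thus, under any subsequential limit law, $\zeta$ is $N(0,\Xi)$ given $(Z,b)$.

The variable $\Phi_{s-1}$ is a continuous function of $(Z,b)$, and

$$
\Phi_s-\Phi_{s-1}=\Phi_{s-1}\big(e^{\mathrm ib^\top\zeta+b^\top\Xi b/2}-1\big).
$$

This is uniformly bounded and has mean zero under every such limit law. ∎

**Proof of Theorem 3.3:** Combine Lemmas A.2 and A.3. ∎

The next lemma reduces Assumption 3.4(ii) to a bound for each unit. Fix $s$, and write $e=\varepsilon_s$, $e'=\varepsilon_s'$ and $\omega_j=1+|e_j|+|e'_j|$.

Suppose that arrays $W^*$, $z^*$ and $\sigma^*\ge\sqrt c$ are given as $\mathcal F_s$-measurable functions of $(e,U)$, where $U$ is independent of $(e,e')$ given $\mathcal F_s$. Build $\Gamma^*$ from them as $\Gamma$ is built from $W$, $z$ and $\sigma$. Let $\mathbf x_i$ collect $z^*_{i,t}$, $\dot z^*_{i,t}$, $\sigma^*_{i,t}\tilde z^*_{i,t}$ and $W^{*H}_{i,t}$ over $t$. Put

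$$
\Delta_{ij}=\|\mathbf x_i(e,U)-\mathbf x_i(e^{(j)},U)\|.
$$

**Lemma A.4.** *Let Assumptions 3.1 and 3.2 hold. Suppose that for each $s$ there are such arrays with $\mathbf P(\Gamma^*=\Gamma)\to1$. Suppose also that, on an event $\mathcal E_s\in\mathcal F_s$ of probability tending to one, $\Omega^*_q\equiv\Omega_q$ for $q\le s$ and*

$$
\max_i\mathbf E\Big[\Big(\sum_j\omega_j\Delta_{ij}\Big)^2\Bigm|\mathcal F_s\Big]\le\rho_n^2, \tag{A.2}
$$

*where $\rho_n$ is nonrandom. If $\tau^2\rho_n^2\max_Kn_K/r_K\to_P0$, then Assumption 3.4(ii) holds.*

**Proof:** Fix $\bar\kappa\ge1$ and let $\chi(u)=\min\{1,(2-u/\bar\kappa)_+\}$. Take $\Psi=\chi(\kappa(\Gamma^*))\mathcal A(\Gamma^*)$. We work on $\mathcal E_s$, drop the stars, and use a prime for values at $e^{(j)}$. Let

$$
\bar\Omega=D+\Omega+\Sigma+\Omega'+\Sigma',\qquad\bar Q=D+Q+Q',\qquad\eta_j=d_{\bar\Omega,\bar Q}(\Gamma,\Gamma').
$$

We first show that

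$$
\|\Lambda_s^{1/2}(\Psi-\Psi')\|\le C(\bar\kappa)\eta_j. \tag{A.3}
$$

Whenever $\Psi\ne0$ we have $\Lambda_s\preceq(1+2\bar\kappa)\Omega$, so $\|\Lambda_s^{1/2}\Psi\|\le C(\bar\kappa)$. The same holds for $\Psi'$. By symmetry we may therefore assume that $\eta_j$ is small and $\kappa(\Gamma)\le2\bar\kappa$. Then

$$
\bar\Omega\preceq D+2\Omega+2\Sigma+\eta_j\bar\Omega,
$$

so $\bar\Omega\preceq C(\bar\kappa)\Omega$. Likewise $\bar Q\preceq C(\bar\kappa)Q$. Hence $d_{\Omega,Q}(\Gamma,\Gamma')\le C(\bar\kappa)\eta_j$, and Lemma A.1 gives (A.3).

Each component of $\Gamma$ is a sum of outer products of vectors in the $\mathbf x_i$. Let $\lambda_i$ be the sum of the norms of those vectors of unit $i$ that enter $\Gamma$, after normalization. Instruments are normalized by $(D+\Omega+\Sigma)^{-1/2}$ and regressors by $(D+Q)^{-1/2}$. By (3.2), $\sum_i\lambda_i^2\le C$.

Now use $xw^\top-x'w'^\top=(x-x')w^\top+x'(w-w')^\top$. Since $\bar\Omega$ and $\bar Q$ dominate $D$, as well as the normalizing matrices at both $e$ and $e^{(j)}$,

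$$
\eta_j\le C\sum_Kr_K^{-1/2}\sum_{i\in N_K}(\lambda_i+\lambda'_i)\Delta_{ij}.
$$

Exchanging $e_j$ and $e_j'$ preserves the conditional law, $\omega_j$ and $\Delta_{ij}$, and it exchanges $\lambda_i$ and $\lambda_i'$. So by (A.3), Cauchy–Schwarz and (A.2),

$$
I_s\le C(\bar\kappa)\sum_Kr_K^{-1/2}\,\mathbf E\Big[\sum_{i\in N_K}\lambda_i\sum_j\omega_j\Delta_{ij}\Bigm|\mathcal F_s\Big]\le C(\bar\kappa)\,\rho_n\sum_K\sqrt{n_K/r_K}.
$$

Let $\bar\kappa\to\infty$ slowly enough that $\tau I_s\to_P0$ still holds. By Assumption 3.2, $\Psi=A$ with probability tending to one. ∎

The next lemma shows that a smooth error allows an exact neighborhood average to be replaced by a small sample of neighbors. Fix an integer $m\ge1$, and let $c_1,\dots,c_m$ solve the Vandermonde system

$$
\sum_ac_a=1,\qquad\sum_ac_aa^{-l}=0\quad(1\le l<m).
$$

**Lemma A.5.** *Let $p$ satisfy Assumption 3.3(ii). Let $\vartheta_1,\dots,\vartheta_{mk}$ be i.i.d. with mean $\nu$ and $|\vartheta_1|\le CM$, where $M\ge1$. Let $\hat\nu_a$ be the mean of the first $ak$ of them. Put $q=\sum_ac_ap(\cdot-\hat\nu_a)$ and $q^\circ=q_+/\int q_+$. Then*

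$$
\|\mathbf Eq^\circ-p(\cdot-\nu)\|_{L^1}\le C(M^2/k)^m,
$$

*with a constant that may depend on $m$.*

**Proof:** We may take $\nu=0$. Taylor's formula gives

$$
\Big\|p(\cdot-x)-\sum_{h<2m}\frac{(-x)^h}{h!}p^{(h)}\Big\|_{L^1}\le Cx^{2m}.
$$

For $1\le h\le2m$, the expansion of moments in cumulants gives

$$
\mathbf E\hat\nu_a^h=\sum_{h/2\le l<h}b_{h,l}(ak)^{-l},
$$

where $|b_{h,l}|\le CM^h$ and $b_{h,l}$ does not depend on $a$. The weights $c_a$ cancel all terms with $l<m$. Hence $\|\mathbf Eq-p\|_{L^1}\le C(M^2/k)^m$.

Since $\int q=1$, we have $\|q^\circ-q\|_{L^1}\le2\int q_-$. It remains to bound the negative part. Let $u=p^{1/(2m)}$. The moment bound on $p'/p$ gives

$$
\int|u(\cdot-x)-u|^{2m}\le Cx^{2m}.
$$

(If $p$ has zeros, differentiate $(p+\eta)^{1/(2m)}$ and let $\eta\downarrow0$.)

At a given point, let $p_{\max}$ and $p_{\min}$ be the extreme values of $p(\cdot-\hat\nu_a)$ over $a$, and let $C_0=\sum_a|c_a|$. Then $q\ge p_{\min}-C_0(p_{\max}-p_{\min})$. So $q<0$ forces $p_{\min}\le\frac{C_0}{1+C_0}p_{\max}$, and at such a point

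$$
q_-\le C_0p_{\max}\le C\big(p_{\max}^{1/(2m)}-p_{\min}^{1/(2m)}\big)^{2m}\le C\sum_a|u(\cdot-\hat\nu_a)-u|^{2m}.
$$

Thus $\mathbf E\int q_-\le C\sum_a\mathbf E\hat\nu_a^{2m}\le C(M^2/k)^m$. ∎

For a real function $h$ on $\{0,1\}^n$, let $\mathsf s(h)(b)=\sum_j|h(b)-h(b^j)|$, where $b^j$ is $b$ with bit $j$ flipped. Circuits have AND and OR gates of unbounded fan-in, and their inputs are the bits and their negations. We use the following result.

> **Linial, Mansour and Nisan (1993, Main Lemma).** If $f:\{0,1\}^n\to\{-1,1\}$ is computed by a circuit of depth $d$ and size $\mathsf S$, then for every positive integer $t$ its Fourier–Walsh coefficients satisfy $\sum_{|I|>t}\hat f(I)^2\le2\mathsf S\,2^{-t^{1/d}/20}$.

Internal negations can be moved to the inputs, and gates can be arranged in alternating layers. This changes the depth by at most a constant factor and the size polynomially.

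**Lemma A.6.** *Suppose that $|h|\le M$ and that every indicator $1\{h>u\}$ is computed by a circuit of depth $d$ and size at most $\mathsf S$, where $\mathsf S\ge n\ge2$. Then $\|\mathsf s(h)\|_{L^2}\le M(C\log\mathsf S)^d$ under the uniform law.*

**Proof:** For a $\pm1$-valued $f$, the function $f\,\mathsf s(f)/2$ has Fourier coefficients $|I|\hat f(I)$. By Parseval, $\mathbf E\,\mathsf s(f)^2=4\sum_I|I|^2\hat f(I)^2$, a standard identity (see O'Donnell, 2014). Taking $t=\lceil(20\log_2(2\mathsf Sn^2))^d\rceil$ in the cited bound gives $\mathbf E\,\mathsf s(f)^2\le4(t^2+1)$. Finally, $\mathsf s(h)=\int_{-M}^M\mathsf s(1\{h>u\})\,du$, and Minkowski's inequality applies. ∎

**Lemma A.7.** *Under Assumptions 2.1, 3.1 and 3.3, for every $s$ and $\epsilon'>0$ there are arrays as in Lemma A.4 with $\rho_n=Cn^{\epsilon'}$.*

**Proof:** Let $\theta\in(0,1)$ be small, to be chosen at the end, and put

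$$
M=n^\theta,\qquad k=\lceil n^{3\theta}\rceil,\qquad m=\lceil2/\theta\rceil.
$$

Let $\langle y\rangle$ be $y$ clipped to $[-M,M]$, and let $[y]$ be $\langle y\rangle$ rounded to a multiple of $n^{-2}$.

Since $|\bar y_{i,t,\ell}|\le2\max_j|y_{j,t}|$, equation (2.1) and Assumption 3.3(i)–(ii) give, for every $\theta'>0$,

$$
\max_{i,t}(|y_{i,t}|+\|W_{i,t}\|)=O_P(n^{\theta'}). \tag{A.4}
$$

Condition on $\mathcal F_s$. The outcomes of period $s$ are then $y_{i,s}=\mu_i+e_i$, with $\mu_i$ fixed.

*Step 1: A simulated path.* A *probe* consists of a uniformly random ordering of $N$ and, for each $j$, a uniformly random member $c(j)$ of the cluster of $j$, all independent. When it is applied to unit $i\in N_K$ in period $t$, let $j_\ell$ be the first member of $N_{t-1,\ell}(i)$ in the ordering. The probe reports the $L$ numbers

$$
[y_{j_\ell,t-1}]-[y_{c(j_\ell),t-1}],
$$

with zero for an empty neighborhood. Let $\vartheta$ be their sum with weights $\beta_{K,\ell}$. If $\max_j|y_{j,t-1}|\le M$, the mean of $\vartheta$ is within $Cn^{-2}$ of $\sum_\ell\beta_{K,\ell}\bar y_{i,t-1,\ell}$.

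Let $y^*=y$ up to period $s$. For $t>s$, evaluate links, covariates and error densities at the simulated histories. Give each unit $mk$ fresh probes, and form $q^\circ$ from them as in Lemma A.5. Set

$$
y^*_{i,t}=\alpha_Ky^*_{i,t-1}+X_{i,t}^{*\top}\gamma_K+v_i+f_{i,t}+\text{(a draw from }q^\circ\text{)}.
$$

The draw is made by inverting the distribution function at a fresh uniform variable. Let $U$ collect all probes and uniform variables.

Given the outcome history, units are independent in both the true and the simulated transition. Suppose that the latest outcomes lie in $[-M,M]$. By Lemma A.5 and the bound on $\int|p'|$, the two transitions differ in total variation by at most

$$
Cn\{(M^2/k)^m+n^{-2}\}\le C/n.
$$

Given $(\mathcal F_s,e)$, the laws of the two paths therefore differ by at most

$$
C/n+\mathbf P\big(\max_{i,t}|y_{i,t}|>M\bigm|\mathcal F_s,e\big).
$$

Couple the paths maximally given $(\mathcal F_s,e)$, and then draw $U$ from its conditional law given the simulated path. On this enlarged space, $U$ is independent of $(\mathcal F_s,e)$, and $\mathbf P(y^*=y)\to1$ by (A.4).

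Define $W^*$ from the simulated path, with every outcome and covariate that appears in it replaced by its clipped value. Links, covariates and $\sigma^*$ are still evaluated at the unclipped histories. Compute $z^*$ from $W^*$ as in Assumption 3.3(iii). Then $\mathbf P(\Gamma^*=\Gamma)\to1$.

Let $\mathcal E_s$ be the event that no clipping occurs in $W_{i,q}$ for any $i$ and $q\le s$. It belongs to $\mathcal F_s$ and has probability tending to one. On it, $\Omega_q^*\equiv\Omega_q$ for $q\le s$.

*Step 2: The simulated path is computed by a shallow circuit.* Fix $U$ and two vectors $e^0,e^1\in\mathbf R^n$. For $b\in\{0,1\}^n$, run the simulation from $e=(e_j^{b_j})_j$.

Define the *record* of unit $i$ at time $t\ge s$ to be the bit $b_i$ together with all reports of its probes in periods $s+1,\dots,t$. Each reported number lies in a grid of at most $Cn^3$ points. So there are at most $\exp(Ck\log n)$ possible records. By construction, the history $y_i^{*t}$ is a fixed function of the record of $i$ at time $t$.

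We build circuits in $b$ for all indicators "unit $i$ has record $\varrho$ at time $t$". At $t=s$ these are input bits or their negations. Given the circuits at $t-1$, we add the following layers.

1. A link from $j$ to $i$ is an OR, over the pairs of records at which $\varphi_{ij,t,\ell}=1$, of the AND of two record indicators. This uses no property of $\varphi$.
2. For a given probe, "$j_\ell=j$" is the AND of that link and the negations of all earlier links in the ordering. An empty neighborhood is the AND of all negated links.
3. "The report equals $w$" is an OR over those $j$, and those records of $j$ and $c(j)$, that give the value $w$. Each term is the AND of "$j_\ell=j$" and the two record indicators. When $w=0$, the empty neighborhood is an additional term.
4. A record indicator at time $t$ is the AND of one record indicator at $t-1$ and the indicators of the new reports.

Each period adds a bounded number of layers and at most $\exp(Ck\log n)$ gates.

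Each of $\langle y^*_{i,t}\rangle$, the clipped entries of $X^*_{i,t}$, and $\sigma^*_{i,t}$ is a function of one record. Its level sets therefore need one more OR gate. For any further fixed probe, the level sets of

$$
\langle y^*_{j_\ell,t-1}\rangle-\langle y^*_{c(j_\ell),t-1}\rangle \tag{A.5}
$$

are computed as in items 1–3. All these circuits have size at most $\exp(Ck\log n)$. Their depth is at most a number $d$ that depends only on $T$.

*Step 3: Sensitivity.* By Lemma A.6, each variable just listed satisfies $\|\mathsf s(\cdot)\|_{L^2}\le CM(k\log n)^d$.

The functional $h\mapsto\|\mathsf s(h)\|_{L^2}$ is a seminorm, so the bound is preserved by averaging. The network regressors in $W^*$ are averages of (A.5) over the probe. The bound thus holds for all entries of $W^*$ and $W^{*C}$.

These entries are at most $CM$ in absolute value, and $\sigma^*\le C$. By Assumption 3.3(iii), there is $C_1$, not depending on $\theta$, such that every entry $h$ of $\mathbf x_i$ satisfies

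$$
|h|\le CM^{C_1},\qquad\|\mathsf s(h)\|_{L^2}\le CM^{C_1}(k\log n)^d.
$$

These bounds are uniform in $(U,e^0,e^1)$.

Now let $e^0$ and $e^1$ be independent draws from the conditional law of $e$, and let $b$ be uniform. The selected and unselected vectors have the joint law of $(e,e')$, and flipping bit $j$ produces $e^{(j)}$. Hence, conditionally on $\mathcal F_s$,

$$
\Big\|\sum_j\Delta_{ij}\Big\|_{L^2}\le CM^{C_1}(k\log n)^d.
$$

The errors have bounded moments of all orders, so $M^{C_1}\sum_j\|\omega_j1\{\omega_j>M\}\|_{L^2}\le C$. Consequently

$$
\Big\|\sum_j\omega_j\Delta_{ij}\Big\|_{L^2}\le CM^{C_1+1}(k\log n)^d.
$$

Choose $\theta$ with $(C_1+1+3d)\theta<\epsilon'$. This gives (A.2). ∎

**Proof of Theorem 3.1:** Let $\epsilon'<\epsilon/4$. By (A.4) and Assumption 3.3(iii), $\max_{i,t}\|\dot z_{i,t}\|=O_P(n^{\epsilon'})$. With (3.2) and Assumption 3.2, this gives

$$
\tau^2=O_P\big(n^{2\epsilon'}/\min_Kr_K\big),\qquad\operatorname{cond}(\Omega_K)=O_P(n^{2\epsilon'}n_K/r_K).
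$$

By (3.4),

$$
\tau^2n^{2\epsilon'}\max_Kn_K/r_K=O_P(n^{4\epsilon'-\epsilon})=o_P(1).
$$

So Assumption 3.4(i) holds, and Lemmas A.4 and A.7 give Assumption 3.4(ii). Theorem 3.3 completes the proof. ∎

**Proof of Corollary 3.1:** Since $\operatorname{cond}(\Omega_K)=O_P(n_K/r_K)$, Assumption 3.4(i) holds. In Lemma A.4, use the true arrays and $U=(\varepsilon_{s+1},\dots,\varepsilon_T)$.

The regressors and their cluster means are affine in $e$. Their coefficient matrices are finite sums of products of $\mathcal F_0$-measurable matrices with bounded absolute row sums. The instruments are Lipschitz, so

$$
\Delta_{ij}\le c_{ij}|e_j-e_j'|,\qquad\sum_jc_{ij}\le C,
$$

with $\mathcal F_0$-measurable $c_{ij}$. Minkowski's inequality and the fourth moment bound give (A.2) with $\rho_n=C$. Apply Theorem 3.3. ∎

**Proof of Corollary 3.2:** Let $R$ select the two coefficients. They belong to different groups, so $R^\top\hat VR$ is diagonal. By (3.1), the two centered $t$-ratios are asymptotically independent and standard normal.

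If both nulls are true, a rejection requires the larger squared ratio to exceed the $\sqrt{1-a}$ quantile. If only one is true, its rejection requires its squared ratio to exceed the $1-a$ quantile. Each of these events has limiting probability $a$. ∎

**Proof of Theorem 3.2:** Let the two groups be independent copies of each other, each forming one cluster. We describe one group, and in this proof $n=4m^2$ denotes its size.

There is one network and there are no covariates. We take $\alpha=0$, $f=0$, $y_{i,0}=1\{i=1\}$, and errors of unit variance. Let $x_t=(y_{i,t-1})_i$ and $w_t=(\bar y_{i,t-1})_i$ be the two regressors of period $t$.

We use sets $E_1$ and $E_2$ that do not contain unit 1, with $|E_2|=n/2$. Put

$$
r=\|\dot1_{E_1}\|^2,\qquad g=\dot1_{E_1}^\top\varepsilon_1/\sqrt r.
$$

We say that $E$ *follows* $E'$ in period $t$ if $N_{t-1}(i)=E'$ for all $i\in E$. Neighborhoods that are not mentioned are empty. In both constructions, $E_1$ follows $\{1\}$ in period 1, so $w_1=(1-1/n)1_{E_1}$.

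*Construction (i).* Let $T=3$ and $\beta=0$. Let $|E_1|=m$ and $E_1\cap E_2=\varnothing$, and take $v=c_0m^{-1/2}1_{E_1}$ for a constant $c_0$. In period 2, $E_2$ follows $E_1$. Then $r\sim m$ and $w_2=\omega1_{E_2}$, where

$$
\omega\|\dot1_{E_2}\|/\sqrt r=\psi(g)+o_P(1),\qquad\psi(g)=g+c_0.
$$

*Construction (ii).* Let $T=5$ and $\beta=n^{-1/4}$, with errors uniform on $[-\sqrt3,\sqrt3]$. Let $|E_1|=n/2$ and $|E_1\cap E_2|=n/4$, so that $r=n/4$. Let $E_3$ be a set of $\lfloor n^{7/8}\rfloor$ units outside $E_1\cup E_2\cup\{1\}$, and take $v=1_{E_3}$.

In period 2, $E_3$ follows $E_1$. For $j\in E_3$,

$$
y_{j,2}=1+\beta(b_n+g/\sqrt n)+\varepsilon_{j,2},
$$

where $b_n=\beta(1-1/n)/2-|E_3|/n\to0$. In period 4, $E_2$ follows the set

$$
\{j\in E_3:\ y_{j,2}>1+\beta(b_n-1/\sqrt n)+\sqrt3\}.
$$

This set is empty if $g\le-1$. Otherwise its size is conditionally binomial, with mean of order $n^{1/8}(g+1)$. The set is independent of $\varepsilon_3$, and $y_{j,3}=1+\varepsilon_{j,3}$ on $E_3$. Hence $w_4=\omega1_{E_2}$, where

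$$
\omega\|\dot1_{E_2}\|/\sqrt r=\psi(g)+o_P(1),\qquad\psi(g)=1\{g>-1\}.
$$

*The limit.* The two constructions share the following properties.

- The vectors $\dot1_{E_1}$ and $\dot1_{E_2}$ are asymptotically orthogonal after normalization.
- For $t\notin\{1,T-1\}$, $\|w_t\|=o_P(\sqrt r)$.
- $\|x_1\|=1$, and $\|x_t-\varepsilon_{t-1}\|=o_P(\sqrt n)$ for $t\ge2$.

Scale the first regressor by $n^{-1/2}$ and the second by $r^{-1/2}$. Up to $o_P(1)$, and with $\psi=\psi(g)$,

$$
J=\operatorname{diag}\Big(\sum_{t=2}^{T-1}h_{t,t},\ h_{1,1}+h_{T-1,T-1}\psi^2\Big),
$$

$$
\Omega=\operatorname{diag}(T-2,\ 1+\psi^2),\qquad Q=(1-1/T)\operatorname{diag}(T-1,\ 1+\psi^2).
$$

So Assumption 3.2 holds with any $r_K\asymp r$. We also have $\tau\to_P0$ and exact identification, so Lemma A.2 applies. The $t$-ratio of $\beta$ is therefore

$$
\Omega_{22}^{-1/2}\sum_{t<T}\dot w_t^\top\varepsilon_t^H+o_P(1),
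$$

where the sum and $\Omega_{22}$ are now unscaled. By the central limit theorem, it converges in distribution to

$$
\frac{g_1+\psi(g)g_2}{\sqrt{1+\psi(g)^2}}.
$$

Here $g$, $g_1$ and $g_2$ are jointly normal with unit variances, $\operatorname{Cov}(g,g_1)=h_{1,1}$, and $g_2$ is independent of $(g,g_1)$. The second moment of the limit is

$$
1+h_{1,1}^2\,\mathbf E\Big[\frac{g^2-1}{1+\psi(g)^2}\Big].
$$

In (ii), the expectation equals $\phi(1)/2>0$, where $\phi$ is the standard normal density.

In (i), the expectation is continuous in $c_0$. It is negative at $c_0=0$, since $1/(1+g^2)$ is strictly decreasing in $g^2$. Its integral over $c_0\in\mathbf R$ is $\pi\,\mathbf E(g^2-1)=0$. It is therefore positive for some $c_0$, which we choose.

A law with second moment above one has a larger two-sided tail than $N(0,1)$ at some critical value. This gives the over-rejection. ∎

**Remark.** In construction (ii), take normal errors and $\beta=0$, and choose the threshold so that each member of $E_3$ crosses it with probability $1/|E_3|$. The number of units followed in period 4 is then asymptotically Poisson with mean one, and $\omega$ has a nondegenerate limit law. The matrices above are unchanged, with $\omega$ in place of $\psi$. Thus $\Omega/n$ has a random limit although $\mathcal F_0$ is trivial, and all assumptions of Theorem 3.1 hold.
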